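# Generalization without Uniform Stability for a Top-$k$ Unsupervised Feature Selection Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Cheng (NeurIPS 2021) state a uniform stability theorem for an autoencoder-based feature selector and deduce a generalization bound from it. We prove the generalization bound at full strength with one application of McDiarmid's inequality. The proof uses no stability and removes the dependence on the regularization parameter. The stability theorem cannot be proved at full strength, because it is false as stated: in a three-feature example satisfying all its assumptions, deleting one sample changes the loss by more than $2$ for every sample size $n\ge4$. We give a short proof of the claimed stability rate under one added condition, namely that the deletion leaves the set of selected features unchanged.

## 1 Introduction

Unsupervised feature selection looks for a few coordinates from which the data can be reconstructed. Wu and Cheng [1] train a scorer, which weights all coordinates, together with a selector, which keeps the $k$ largest weights. The reconstruction error of the scorer acts as a regularizer with coefficient $\lambda_1$.

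Their analysis has two stages. Theorem 1 of [1] asserts that, under three assumptions, deleting one of $n$ samples changes the loss of the selector at any point by

$$\mathcal O\left(\frac1{n\min\{\sqrt{\lambda_1},\lambda_1\}}+\frac1n\right).\tag{1}$$

Theorem 2 of [1] concludes that, if the loss is bounded, then with probability at least $1-\delta$ the generalization error exceeds the empirical error by

$$\mathcal O\left(\frac{\sqrt{\ln(1/\delta)}}{\sqrt n\min\{\sqrt{\lambda_1},\lambda_1\}}+\sqrt{\frac{\ln(1/\delta)}n}\right).\tag{2}$$

We show that the first stage needs a correction and that the second can do without it.

- **We disprove (1) as stated** (Proposition 1). It fails whether the encoder and decoder are held fixed or retrained.
- **We prove (1) when the selected set does not change** (Theorem 1). This is weaker than the statement in [1], and Proposition 1 shows that the added condition cannot be dropped.
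- **We prove (2) in full, and without its first term** (Theorem 2). The loss is linear in a small second-moment matrix, so it is enough to show that this one matrix concentrates.

After reviewing related work, we fix notation and recall the model. We then state and discuss the results. Complete proofs are in the Supplementary Material at the end, and they use no result of [1].

## 2 Related work

A generalization bound can come from the stability of an algorithm or from uniform convergence over its possible outputs. Wu and Cheng take the first route, and we take the second.

**Stability through regularization.** Bousquet and Elisseeff [2] showed that uniform stability implies generalization. They proved stability of convex regularized problems by comparing optimality before and after a deletion. Liu et al. [3] and Le et al. [4] used representative samples to let an auxiliary loss act as the regularizer, and [1] follows them. Our Theorem 1 is a compact, first-order form of this argument.

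**Instability of selection.** Xu, Caramanis and Mannor [5] showed that sparsity conflicts with uniform stability, by making interchangeable features compete. Our counterexamples use their idea. The additional work is to satisfy the assumptions of [1]. Ties and near-ties also underlie instability in empirical risk minimization [6], top-$k$ ranking [7], and feature selection across independent datasets [8].

**Uniform bounds for reconstruction.** Writing a squared reconstruction error as a linear function of second moments is standard for principal component analysis; see [9] and [10, Section 4.3]. Controlling the norm of a centered average by bounded differences is also standard [11]. We apply these ideas in the coordinates given by representative samples. When no such samples are assumed, we use a basis of nearly maximal determinant, known as an approximate barycentric spanner [12]. We know of no earlier correction or alternative proof of the theorems in [1].

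## 3 Notations and preliminary

Samples are row vectors in a set $\mathcal X\subset\mathbb R^m$ on which $\|x\|\le\kappa_1$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The training sample $S=(x_1,\dots,x_n)$ is drawn i.i.d. from a distribution on $\mathcal X$. Deleting $x_j$ gives $S^{\backslash j}$.

**Definition 1 (Uniform Stability [2]).** An algorithm $A$ has uniform stability $\beta$ for a loss $\ell$ if $|\ell(A_S,x)-\ell(A_{S^{\backslash j}},x)|\le\beta$ for all $S\in\mathcal X^n$, all $j$, and all $x\in\mathcal X$.

Our only concentration tool is the following.

**McDiarmid's inequality [13].** Let $F$ be a function of $n$ independent variables that changes by at most $b$ when one variable is replaced. Then $F\le\mathbb EF+b\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

## 4 Method

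**The model of Wu and Cheng.** A scorer is a diagonal $m\times m$ matrix $\Phi$ with entries in $[0,\infty)$, the range of both parametrizations used in [1]. For $k<m$, the selector $\Phi^{\max_k}$ keeps the $k$ largest entries and sets the others to zero, with ties broken by index. The kept indices form the *selected set*.

As in the analysis of [1], the encoder $W_{\mathrm E}\in\mathbb R^{m\times d}$ and decoder $W_{\mathrm D}\in\mathbb R^{d\times m}$ are linear. With $W=W_{\mathrm E}W_{\mathrm D}$ and $\lambda_1>0$, the objective is

$$\sum_{i=1}^n\Big(\underbrace{\|x_i-x_i\Phi^{\max_k}W\|^2}_{\text{selector loss}}+\lambda_1\underbrace{\|x_i-x_i\Phi W\|^2}_{\text{scorer loss}}\Big).\tag{3}$$

**Residual matrices.** Both losses have the form $\|xR\|^2$ for a matrix $R$. We write

$$L(R)=\mathbb E_x\|xR\|^2,\qquad L_{emp}(R)=\frac1n\sum_{i=1}^n\|x_iR\|^2 .$$

## 5 Algorithmic stability and generalization

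**Formalization.** Let $\Phi_*$ and $\Phi_*'$ minimize (3) on $S$ and $S^{\backslash j}$, respectively. Following [1, Section 5], both use the same $W$. Put

$$R=I-\Phi_*^{\max_k}W,\qquad Q=I-\Phi_*W,$$

define $R',Q'$ likewise from $\Phi_*'$, and set $E=R'-R$ and $D=Q'-Q$. Claim (2) concerns $L(R)-L_{emp}(R)$, and claim (1) concerns

$$\beta(S,j)=\sup_{x\in\mathcal X}\big|\|xR'\|^2-\|xR\|^2\big|.$$

Let $\kappa_6$ bound the spectral norms of $R,R',Q,Q'$. Weight norms of this kind also appear in [1, Proposition 1]. In $\mathcal O(\cdot)$, we treat $m$, the $\kappa$'s, and the number $u$ below as constants.

**Assumptions.** These are the three assumptions of [1], in our notation.

**Assumption 1.** $\|xE\|\le\kappa_2\|xD\|$ for all $x\in\mathcal X$.

**Assumption 2.** There are $z_1,\dots,z_u$ in $S$, forming the rows of a matrix $Z$, such that every $x\in\mathcal X$ can be written as

$$x=\alpha Z+\eta,\qquad\|\alpha\|\le\kappa_4,\quad\|\eta\|\le\kappa_3/n.\tag{4}$$

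**Assumption 3.** Let $h_x(t)=\|x(Q+tD)\|^2$. For each $t\in[0,1]$, the average of $h_x(0)-h_x(t)+h_x(1)-h_x(1-t)$ over $z_1,\dots,z_u$ is at most its average over $S^{\backslash j}$.

The averaged expression equals $2t(1-t)\|xD\|^2$. Hence Assumption 3 says exactly that

$$\frac1u\|ZD\|_{\mathrm F}^2\le\frac1{n-1}\sum_{i\ne j}\|x_iD\|^2.\tag{5}$$

We read the assumptions as conditions on the pair $(S,j)$ at hand. Demanding Assumption 2 for all samples of all sizes, including $(x,\dots,x)$, would confine $\mathcal X$ to a line through the origin.

**Uniform stability.** The assumptions do not imply (1).

**Proposition 1.** *Let $m=3$ and $k=1$. There are a fixed $\mathcal X$ and a fixed $W$ with the following property. For every $\lambda_1>0$ and $n\ge4$, there is $S\in\mathcal X^n$ such that minimizers on $S$ and $S^{\backslash1}$ exist, and every choice of them satisfies Assumptions 1–3 with*

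$$\kappa_1=\sqrt3,\quad\kappa_2=9+8\lambda_1,\quad\eta=0,\quad\kappa_4=1,\quad\kappa_6=4,\quad u=2,$$

*while $\beta(S,1)>2$.*

No constant depends on $n$, so (1) fails for each fixed $\lambda_1$. In the example, the deletion changes the selected set. The next theorem shows that this is the only obstruction.

**Theorem 1 (Stability for an Unchanged Selection).** *Let $n\ge2$ and let Assumptions 1–3 hold. If $\Phi_*$ and $\Phi_*'$ have the same selected set, then*

$$\beta(S,j)\le2\kappa_1\kappa_2\kappa_6^2\left(\frac{u\kappa_1\kappa_4^2}{n-1}\Big(1+\frac{\kappa_2}{\lambda_1}\Big)+\frac{4\kappa_3}n\right).$$

The bound is $\mathcal O(1/(n\lambda_1)+1/n)$, which implies the rate (1).

**Generalization error bound.** Proposition 1 blocks the route to (2) through uniform stability. The conclusion holds nevertheless, with no condition on the selected set.

**Theorem 2 (Generalization Error).** *Let $\delta\in(0,1)$, and let $R$ depend on $S$ in any way. Suppose, as in [1, Theorem 2], that $\|xR\|^2\le\kappa_5$ for all $S$ and all $x\in\mathcal X$.*

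*(a) If Assumption 2 holds for at least one sample of size $n$, then with probability at least $1-\delta$,*

$$|L(R)-L_{emp}(R)|\le u\kappa_4^2\kappa_5\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}+2\varepsilon(2\sqrt{\kappa_5}+\varepsilon),\qquad\varepsilon=\frac{\kappa_3\|R\|}n .$$

*(b) With none of Assumptions 1–3, and with probability at least $1-\delta$,*

$$|L(R)-L_{emp}(R)|\le4m^2\kappa_5\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}.$$

For the trained selector, $\varepsilon\le\kappa_3\kappa_6/n$. Both bounds are therefore $\mathcal O(\sqrt{\ln(1/\delta)/n})$, for each fixed $\delta$ and uniformly over $\delta\le1/2$. Either one implies (2). Part (a) has no explicit dependence on the dimension, while part (b) needs no bound on $u$ or on the weights.

## 6 Discussion

**Effect of $n$.** The condition in Theorem 1 can fail only at a near-tie. Let $J$ be (3) divided by $n$. Since $\Phi_*'$ is optimal on $S^{\backslash j}$ and losses are nonnegative,

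$$J(\Phi_*')\le J(\Phi_*)+(1+\lambda_1)\kappa_1^2\kappa_6^2/n.$$

So the selected set is unchanged whenever all scorers with another selected set are worse than $\Phi_*$ by more than this margin.

**Effect of $\lambda_1$ and $k$.** These parameters enter Theorem 2 only through the sizes of the loss and the weights. The theorem covers $\lambda_1=0$, joint training of the encoder and decoder, and optimizers that stop before reaching a minimum. Given a bounded loss, the rate $n^{-1/2}$ comes from linear reconstruction and does not require the regularizer.

**Complexity of the proofs.** The route to (2) in [1] passes through three assumptions, a perturbation inequality, the stability theorem, and a conversion from stability to generalization. The standard conversion [2] itself rests on McDiarmid's inequality. Our proof applies that inequality directly and omits the other steps. This comparison is based on the main text of [1]. We have not examined its supplementary proofs, and Proposition 1 concerns the statement alone.

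## 7 Conclusions

The generalization guarantee of Wu and Cheng holds in a stronger form and follows from the concentration of one matrix. Their stability guarantee can fail when a deletion changes the selected features. Under their assumptions, it holds at the claimed rate in every other case.

## References

[1] X. Wu and Q. Cheng. Algorithmic stability and generalization of an unsupervised feature selection algorithm. *NeurIPS*, 2021. arXiv:2010.09416.

[2] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.

[3] T. Liu, D. Tao, M. Song, and S. J. Maybank. Algorithm-dependent generalization bounds for multi-task learning. *IEEE TPAMI*, 39, 2017.

[4] L. Le, A. Patterson, and M. White. Supervised autoencoders: Improving generalization performance with unsupervised regularizers. *NeurIPS*, 2018.

[5] H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE TPAMI*, 34, 2012.

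[6] B. I. P. Rubinstein and A. Simma. On the stability of empirical risk minimization in the presence of multiple risk minimizers. arXiv:1002.2044.

[7] R. Liang, J. A. Soloff, R. F. Barber, and R. Willett. Assumption-free stability for ranking problems. arXiv:2506.02257.

[8] Q. Sun and O. Melikechi. Reproducibility in feature selection: Fundamental limits and how bagging helps. arXiv:2612.31638.

[9] J. Shawe-Taylor, C. K. I. Williams, N. Cristianini, and J. Kandola. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inf. Theory*, 51, 2005.

[10] A. Maurer and M. Pontil. Some Hoeffding- and Bernstein-type concentration inequalities. arXiv:2102.06304.

[11] J. Shawe-Taylor and N. Cristianini. *Kernel Methods for Pattern Analysis*. Cambridge University Press, 2004.

[12] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

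[13] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[14] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1, 1936.

## Supplementary Material

The three sections below are independent of one another.

### A Proof of Proposition 1

**The instance.** Let $a=(1,1,1)$ and $b=(1,1,-1)$, so that $\|a\|^2=\|b\|^2=3$ and $\langle a,b\rangle=1$. Let $\mathcal X=\{(1,1,s):|s|\le1\}$ be the segment between them. Let $W$ have rows $a,b,0$, which is possible with $d=2$.

On every $x\in\mathcal X$, the scorer $\mathrm{Diag}(p,q,r)$ outputs $pa+qb$. Its selector outputs $y=pa$, $qb$ or $0$, according as feature 1, 2 or 3 is selected. Up to a positive factor and an additive constant, the objective on a sample with mean $\bar x$ is therefore

$$\|\bar x-y\|^2+\lambda_1\|\bar x-pa-qb\|^2.\tag{6}$$

Put $\theta=n/(2n-1)$ and $\tau=1-\theta$, so that $1/4<\tau<1/2<\theta$. Let the third coordinates of $S$ be $1,1,-1$, followed by $n-3$ copies of $-\tau/(n-3)$. Their mean is $1/(2n-1)$ on $S$ and $-1/(2n-1)$ on $S^{\backslash1}$. Thus $S$ has mean $\theta a+\tau b$, and $S^{\backslash1}$ has mean $\tau a+\theta b$.

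**The minimizers.** Work on $S$ and put $c=1/(9+8\lambda_1)$. If feature 1 is selected, substitute $p=\theta+\tau\sigma$ and $q=\tau(1-\rho)$. Then (6) becomes

$$\tau^2\big(\|b-\sigma a\|^2+\lambda_1\|\rho b-\sigma a\|^2\big)=\tau^2\left(3(1-c)+\frac{(\sigma-3c)^2}{3c}+3\lambda_1\Big(\rho-\frac\sigma3\Big)^2\right).$$

Its minimum is $3(1-c)\tau^2<3/4$, attained only at

$$p_*=\theta+3c\tau,\qquad q_*=(1-c)\tau.$$

Since $0<q_*<1/2<p_*<1$, this point does select feature 1 when $r\le p_*$.

If feature 2 is selected, the symmetric computation bounds (6) below by $3(1-c)\theta^2$. If feature 3 is selected, (6) is at least $\|\bar x\|^2\ge2$. Both values exceed $3(1-c)\tau^2$.

Hence every minimizer on $S$ selects feature 1 and has $(p,q)=(p_*,q_*)$. By symmetry, every minimizer on $S^{\backslash1}$ selects feature 2 and has $(p,q)=(q_*,p_*)$.

**The assumptions.** For every $x\in\mathcal X$,

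$$xE=p_*(a-b),\qquad xD=(p_*-q_*)(a-b).$$

Since $p_*<1$ and $p_*-q_*\ge4c\tau\ge c$, Assumption 1 holds with $\kappa_2=1/c$. Every $x$ is a convex combination of $z_1=a$ and $z_2=b$, so Assumption 2 holds with $\kappa_4=1$ and $\eta=0$. As $xD$ does not depend on $x$, (5) is an equality. All scores are below $1$, so the four residual matrices have norm at most $1+\|W\|_{\mathrm F}<4$.

**The change in loss.** At the test point $a$,

$$\|aR'\|^2-\|aR\|^2=\|a-p_*b\|^2-\|a-p_*a\|^2=4p_*>2.\qquad\blacksquare$$

**Remark (retraining $W$).** Claim (1) also fails if $W$ is optimized on each sample and $R',Q'$ are defined with the retrained $W$. Take $m=2$, $k=d=1$, $\mathcal X=\{e_1,e_2,e_2/2\}$ and $n=2h\ge4$. Let $S$ contain $h$ copies of $e_1$, $h-1$ copies of $e_2$, and one copy of $e_2/2$. Delete a copy of $e_1$.

For the data matrix $X$, this changes $X^{\mathrm T}X$ from $\mathrm{Diag}(h,h-\frac34)$ to $\mathrm{Diag}(h-1,h-\frac34)$. A matrix with distinct singular values has a unique best rank-one approximation in Frobenius norm, given by its leading singular component [14]. Here that is the projection onto one coordinate, which the scorer and selector can realize simultaneously.

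As $X$ has full column rank, all minimizers have $R=Q=\mathrm{Diag}(0,1)$ and $R'=Q'=\mathrm{Diag}(1,0)$. Assumptions 1 and 2 hold with $\kappa_2=1$, $z_1=e_1$, $z_2=e_2/2$, $\kappa_4=2$ and $\eta=0$. Inequality (5) reads $\frac58\le1-\frac3{4(n-1)}$, which is true. Yet the loss at $e_1$ moves from $0$ to $1$.

### B Proof of Theorem 1

The inequalities that define a selected set are preserved by convex combinations. So every scorer $(1-t)\Phi_*+t\Phi_*'$ with $t\in[0,1]$ has the same selected set, and its $i$-th term in (3) is

$$g_i(t)=\|x_i(R+tE)\|^2+\lambda_1\|x_i(Q+tD)\|^2.$$

Optimality at the two endpoints gives $\sum_ig_i'(0)\ge0\ge\sum_{i\ne j}g_i'(1)$. Put $M=\sup_{x\in\mathcal X}\|xD\|$. Using Assumption 1 in the last step, we get

$$2\lambda_1\sum_{i\ne j}\|x_iD\|^2\le\sum_{i\ne j}\big(g_i'(1)-g_i'(0)\big)\le g_j'(0)\le2\kappa_1\kappa_6(\kappa_2+\lambda_1)M.$$

By (5), it follows that $\kappa_4^2\|ZD\|_{\mathrm F}^2\le\gamma M$, where $\gamma=u\kappa_1\kappa_4^2\kappa_6(1+\kappa_2/\lambda_1)/(n-1)$. By (4) and $\|D\|\le2\kappa_6$,

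$$M\le\sqrt{\gamma M}+\frac{2\kappa_3\kappa_6}n\le\frac{\gamma+M}2+\frac{2\kappa_3\kappa_6}n.$$

Thus $M\le\gamma+4\kappa_3\kappa_6/n$. Finally, for every $x\in\mathcal X$,

$$\big|\|xR'\|^2-\|xR\|^2\big|\le2\kappa_1\kappa_6\|xE\|\le2\kappa_1\kappa_2\kappa_6M.\qquad\blacksquare$$

### C Proof of Theorem 2

**(a)** Property (4) involves only $Z$, $\mathcal X$ and $n$. We may therefore fix one such $Z$, with rows in $\mathcal X$, *before drawing $S$*. Fix also coefficients $\alpha(x)$ satisfying (4). For a continuous choice, project $x$ onto the compact convex set $\{\alpha Z:\|\alpha\|\le\kappa_4\}$ and take the coefficients of least norm. Define

$$Y(x)=\alpha(x)^{\mathrm T}\alpha(x),\qquad F(S)=\Big\|\mathbb EY-\frac1n\sum_{i=1}^nY(x_i)\Big\|_{\mathrm F}.$$

Neither depends on $R$.

The matrix $G=ZR(ZR)^{\mathrm T}$ is positive semidefinite, so

$$\|G\|_{\mathrm F}\le\operatorname{tr}G=\sum_{l=1}^u\|z_lR\|^2\le u\kappa_5 .$$

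Moreover, $\langle G,Y(x)\rangle=\|\alpha(x)ZR\|^2=\|xR-\eta R\|^2$. Since $\|\eta R\|\le\varepsilon$, this differs from $\|xR\|^2$ by at most $\varepsilon(2\sqrt{\kappa_5}+\varepsilon)$. By Cauchy–Schwarz,

$$|L(R)-L_{emp}(R)|\le u\kappa_5F(S)+2\varepsilon(2\sqrt{\kappa_5}+\varepsilon).\tag{7}$$

It remains to bound $F$. Independence and $\|Y\|_{\mathrm F}\le\kappa_4^2$ give $(\mathbb EF)^2\le\mathbb EF^2\le\kappa_4^4/n$. Since $\langle Y(x),Y(x')\rangle=\langle\alpha(x),\alpha(x')\rangle^2\ge0$, replacing one sample changes $F$ by at most $\sqrt2\kappa_4^2/n$. By McDiarmid's inequality, with probability at least $1-\delta$,

$$F(S)\le\kappa_4^2\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}.$$

Substituting this into (7) proves (a).

**(b)** Let $u\le m$ be the dimension of the span of $\mathcal X$; the case $u=0$ is trivial. Choose $z_1,\dots,z_u\in\mathcal X$ whose absolute determinant in that span is at least half the supremum over all such choices. The supremum is positive, and it is finite because $\mathcal X$ is bounded.

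By Cramer's rule, every $x\in\mathcal X$ equals $\alpha Z$ with all $|\alpha_l|\le2$. So (4) holds with $\kappa_4^2=4u$ and $\kappa_3=0$. The proof of (a) used only (4) and $z_l\in\mathcal X$, and it now gives (b). $\blacksquare$
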